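# Regular Model Checking with Arbitrary Constraints: A Dichotomy for Bounded Invariants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Esparza, Raskin and Welzel-Mohr showed that the inductive invariants with at most $b$ clauses of a length-preserving regular transition system jointly define a regular set. One can therefore decide whether they prove a given safety property. We determine which other constraints can be admitted besides clauses.

Let $\mathcal C$ be any set of Boolean functions. Consider invariants that are Boolean combinations of at most $b$ clauses and functions of $\mathcal C$, where a function may be applied to tests of arbitrary positions, in any order and with repetitions. We prove that there are only two possibilities. In the first, $\mathcal C$ has, up to a change of $b$, the same power as counting up to $t$ and modulo $q$, for a unique pair $(t,q)$. For every $b$ there is then a sound exponential-space verification algorithm that succeeds whenever these invariants do. In the second, no sound algorithm, terminating or not, succeeds whenever the invariants with $b=5$ do. In that case a polynomial-time transformation, independent of $\mathcal C$, turns every safety problem into an equivalent one whose reachable configurations these invariants describe exactly. The proof rests on a Ramsey-type structure theorem for Boolean functions.

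*Key words:* parameterized verification, regular model checking, inductive invariants, Ramsey theory.

## 1. Introduction

In regular model checking [BJNT00, AJNS04], the configurations of a system are words. Finite automata describe the initial and the unsafe configurations, and a transducer describes the steps. We consider only length-preserving transducers. Safety of these systems is undecidable, and many verification techniques for them need not terminate.

Esparza, Raskin and Welzel-Mohr [ERW25] found a technique that always terminates and has a completeness guarantee. Fix a number $b$. For each length, consider all inductive sets of configurations that can be written as a conjunction of at most $b$ clauses. No uniformity across lengths is required. Nevertheless, the overapproximation of the reachable configurations that these sets define together is effectively regular. So if the safety of a system can be explained by such invariants, an algorithm will discover that it is safe.

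When clauses are too weak, one would like to add other constraints. Czerner, Esparza, Krasotin and Welzel-Mohr [CEKW24] propose this way of refining the method, and use constraints stating that exactly one of several literals holds. Other candidates are parity constraints, linear inequalities, Horn formulas, and systems of linear equations. The results of [ERW25, CEKW24] apply whenever a finite automaton can evaluate the constraints. This is only a sufficient condition. It leaves open whether a different construction, perhaps not based on automata, could handle much richer constraints.

We settle this question for all constraints given by Boolean functions that can be applied to arbitrary positions, in any order and with repetitions. Given a set $\mathcal C$ of such functions, we allow Boolean combinations of at most $b$ clauses and $\mathcal C$-constraints as invariants. The set $\mathcal C$ need not be computable or have any closure property. Our main result, Theorem 3.6, divides these sets into two kinds.

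- A *tame* set has the same power, up to a change of $b$, as the constraints "at least $t$ of these tests hold" and "the number of these tests that hold is divisible by $q$", for exactly one pair $(t,q)$. The method of [ERW25] extends to these constraints and runs in exponential space.
- For every other set, called *wild*, the completeness guarantee is unattainable already for $b=5$, even by a procedure that is allowed to diverge. Moreover, one fixed system can be proved safe with every wild set but has no regular inductive proof.

For a particular wild set, such as linear inequalities, undecidability is not hard to show. One uses an inequality to compare two pointers, and two pointers to check a computation history. The difficulty is to treat a set about which we know only that it is not tame. Its functions may be irregular and may be false almost everywhere. Some wild sets cannot compare two pointers in this way at all (Example 7.1). Furthermore, an inductive invariant must be preserved by all transitions, including those between unreachable configurations, where we know nothing about the values of the functions.

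We overcome this with a structure theorem (Theorem 5.1). A wild set that cannot compare two pointers can still check that *many* pointers agree, provided it is also given their common value in an exponentially redundant code. We then build a system that supplies this code while checking it.

**Related work.** The closest works are [ERW25] and [CEKW24]. The latter studies regular abstraction frameworks, in which an automaton evaluating the constraints is part of the input, and proves that their safety problem is EXPSPACE-complete. Related regular abstractions appear in [HL24], and trap and one-token invariants of parameterized Petri nets in [BEI+20]. Our algorithm for the tame case is an application of [ERW25]. The new results are the classification and the converse.

Inferring an inductive invariant is known to be undecidable for several individual languages. These include universal first-order formulas [PIS+16], linear integer arithmetic [Sho18], semilinear sets [FLO+25] and convex polyhedra [Mon26]. Those problems ask for one finite formula. Here the formulas vary with the length, and we classify all constraint sets at once.

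Szegedy [Sze93] proved that the functions with bounded communication complexity under every partition of the variables are those computed by programs over finite commutative monoids. Our description of tame sets is in the same spirit, although we prove it directly. Ramsey-theoretic methods are used for the multiparty version in [CKK+07]. Unbounded communication complexity does not by itself provide an inductive invariant; Sections 5 and 6 supply that step.

**Structure of the paper.** Section 2 fixes notation, and Section 3 states the dichotomy. Section 4 treats the tame case. Sections 5 and 6 treat the wild case. Section 7 examines which ingredients are necessary, and Section 8 concludes.

## 2. Preliminaries

We write $[i,j]$ for an interval of integers and $[n]$ for $[1,n]$. The number of ones in a Boolean vector $x$ is $|x|$.

**Regular transition systems.** A *transducer* over $\Sigma\times\Gamma$ is a nondeterministic finite automaton (NFA) over this alphabet. It accepts pairs of words of equal length. A *regular transition system* (RTS) is a triple $\mathcal R=(\Sigma,\mathcal I,\mathcal T)$, where $\mathcal I$ is an NFA over $\Sigma$ and $\mathcal T$ is a transducer over $\Sigma\times\Sigma$. Words over $\Sigma$ are *configurations*, and those in $L(\mathcal I)$ are *initial*. We write $u\leadsto w$ if $\mathcal T$ accepts $\langle u,w\rangle$. The set of configurations reachable from initial ones is $\mathit{Reach}(\mathcal R)$.

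A set is *inductive* if it is closed under $\leadsto$. It is an *inductive invariant* if it also contains $L(\mathcal I)$.

An *instance* is a pair $(\mathcal R,\mathcal U)$, where the NFA $\mathcal U$ describes the *unsafe* configurations. It is *safe* if $\mathit{Reach}(\mathcal R)\cap L(\mathcal U)=\emptyset$. The set of safe instances is not recursively enumerable, because an RTS can simulate a Turing machine on tapes of all finite lengths.

**Example 2.1** (Tokens in lockstep). A word of $0^*10^*\#0^*10^*$ describes two lines of processes with one token each. The initial configurations are $10^*\#10^*$. A transition takes a word of the first form and moves both tokens one step to the right within their lines. The reachable configurations are the words $0^i10^j\#0^i10^k$, which form a non-regular set.

**Interpreters.** An *interpreter* is a deterministic transducer $\mathcal V$ over $\Sigma\times\Gamma$. A word $W\in\Gamma^*$ *represents* the set of all $w$ such that $\mathcal V$ accepts $\langle w,W\rangle$. We use the following result.

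**Theorem 2.2** ([ERW25, Section 4.2]; see also [CEKW24, Lemma 13]). *Let $\mathcal T$ and $\mathcal V$ have $n_{\mathcal T}$ and $n_{\mathcal V}$ states. One can construct a transducer with at most $n_{\mathcal V}^2\,2^{n_{\mathcal T}n_{\mathcal V}^2}$ states that accepts $\langle u,w\rangle$ iff some represented inductive set contains $u$ but not $w$.*

The construction consists of products, projections and one subset construction. Its running time is polynomial in the stated bound and the sizes of the alphabets.

**Boolean functions.** A Boolean function is a map $f\colon\{0,1\}^V\to\{0,1\}$, where $V$ is a finite set of variables. Elements of $\{0,1\}^V$ are called *points*. A *subcube* is obtained by fixing some variables; the others are *free*. Balls are taken in the Hamming distance. The function $f$ is *sensitive to $v$ at $z$* if flipping $v$ in $z$ changes the value of $f$.

A *projection* of $f$ is a function on some set $W$ of variables, obtained by replacing each variable of $f$ by a constant, a variable of $W$, or the negation of one [SV85]. Variables of $W$ may be used several times or not at all. A *class* is any set $\mathcal C$ of Boolean functions, and $\mathcal C^*$ is the set of all projections of its members.

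**Three combinatorial theorems.**

- *Ramsey's theorem* [GRS90]. For all $r,c,n$, every $c$-colouring of the $r$-subsets of a sufficiently large finite set is constant on the $r$-subsets of some $n$-subset.
- *The sunflower lemma* [ER60]. For all $D,n$, every sufficiently large family of sets of size at most $D$ has $n$ members whose pairwise intersections are all equal.
- *The finite unions theorem* [GRS90, Section 3.4]. For all $m,c$ there is a number $\mathrm{FU}(m,c)$ with the following property. For every $c$-colouring of the nonempty subsets of a set of that size, there are $m$ disjoint nonempty subsets all of whose nonempty unions have the same colour.

## 3. Bounded invariants over a class of constraints

### 3.1. Formulas

Fix an RTS $\mathcal R$ and a length $\ell$. A *test* is a predicate on $w\in\Sigma^\ell$ that is either constant or of the form $w[p]\in X$, with $p\in[\ell]$ and $X\subseteq\Sigma$. A *clause* is a disjunction of tests.

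**Definition 3.1.** A *$\mathcal C$-constraint* is a predicate $f(\theta_1,\dots,\theta_k)$, where $f\in\mathcal C$ and the $\theta_i$ are arbitrary, not necessarily distinct, tests. A *$(\mathcal C,b)$-formula* of length $\ell$ is a Boolean combination of at most $b$ predicates, each a clause or a $\mathcal C$-constraint. It is *inductive* if the subset of $\Sigma^\ell$ that it defines is inductive.

Tests include the constants and are closed under negation. So $\mathcal C$ and $\mathcal C^*$ have the same constraints.

**Definition 3.2.** A configuration $w$ belongs to $\mathit{IndInv}_{\mathcal C,b}(\mathcal R)$ if there is an initial configuration $u$ of the same length such that $w$ satisfies every inductive $(\mathcal C,b)$-formula satisfied by $u$. An instance is *$(\mathcal C,b)$-provable* if $\mathit{IndInv}_{\mathcal C,b}(\mathcal R)\cap L(\mathcal U)=\emptyset$.

The set $\mathit{IndInv}_{\mathcal C,b}(\mathcal R)$ is an inductive invariant, so provable instances are safe. Allowing only conjunctions of clauses gives the set $\mathit{IndInv}_b$ of [ERW25].

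**Example 3.3.** In Example 2.1, consider lines of lengths $p$ and $p'$, so that $\ell=p+1+p'$. The formula
$$w[p+1]\neq\#\ \ \vee \bigwedge_{j\le\min(p,p')}\bigl(w[j]=1\leftrightarrow w[p+1+j]=1\bigr)$$
is inductive and holds initially. It is a $(\mathcal C,2)$-formula if $\mathcal C$ contains the functions $\bigwedge_j(x_j\leftrightarrow y_j)$.

A class $\mathcal D$ *simulates* $\mathcal C$ if for every $b$ there is $b'$ such that $\mathit{IndInv}_{\mathcal D,b'}(\mathcal R)\subseteq \mathit{IndInv}_{\mathcal C,b}(\mathcal R)$ for all $\mathcal R$. Two classes are *equivalent* if they simulate each other. Simulation holds, with $b'=cb$, whenever every member of $\mathcal C$ is a Boolean combination of at most $c$ members of $\mathcal D^*$ and disjunctions of literals.

### 3.2. Tame and wild classes

Two variables of a function are *twins* if exchanging their values never changes the value of the function. This is an equivalence relation.

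**Definition 3.4.** A class $\mathcal C$ is *tame* if there is $k$ such that every function in $\mathcal C^*$ has at most $k$ twin classes. Otherwise it is *wild*. For $t,q\ge1$, the *counting class* $\mathit{Cnt}_{t,q}$ consists of the functions "$|x|\ge t$" and "$q$ divides $|x|$", of all arities.

Let $M_{t,q}$ be the additive monoid obtained from $\mathbb N$ by identifying $i$ and $j$ whenever $i,j\ge t$ and $i\equiv j \pmod q$. It has $t+q$ elements.

**Example 3.5.** Suppose $f(x)$ depends only on the image of $|x|$ in $M_{t,q}$. Two variables of a projection of $f$ are twins if their numbers of positive occurrences agree in $M_{t,q}$, and so do their numbers of negative occurrences. Hence there are at most $(t+q)^2$ twin classes. So the counting classes are tame, as are the parity functions and the functions "$|x|=1$".

On the other hand, $x_1,\dots,x_n$ are pairwise non-twins in each of
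$$x_1\le\dots\le x_n,\qquad \bigwedge_i(x_i\leftrightarrow y_i),\qquad \bigoplus_i x_iy_i,\qquad \sum_i2^ix_i\ge\sum_i2^iy_i .$$
So Horn formulas, 2-CNF formulas, linear systems over $\mathbb F_2$, quadratic forms over $\mathbb F_2$ and linear inequalities are wild. So are the majority functions, which have the last function as a projection.

**Theorem 3.6** (Dichotomy). *Let $\mathcal C$ be any class.*

1. *If $\mathcal C$ is tame, it is equivalent to $\mathit{Cnt}_{t,q}$ for exactly one pair $(t,q)$. For every fixed $b$, one can compute from $\mathcal R$ an NFA for an inductive invariant contained in $\mathit{IndInv}_{\mathcal C,b}(\mathcal R)$. There is also an exponential-space algorithm that accepts all $(\mathcal C,b)$-provable instances and only safe instances.*
2. *If $\mathcal C$ is wild, no recursively enumerable set of safe instances contains all $(\mathcal C,5)$-provable instances. In particular, $(\mathcal C,b)$-provability is undecidable for every $b\ge5$. Moreover, there is an instance, independent of $\mathcal C$, that is $(\mathcal C,5)$-provable but has no regular inductive invariant disjoint from $L(\mathcal U)$.*

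## 4. Every tame class is equivalent to a counting class

We begin by applying Theorem 2.2 to the counting classes.

**Lemma 4.1.** *Fix $t,q,b$. The set $\mathit{IndInv}_{\mathit{Cnt}_{t,q},b}(\mathcal R)$ is effectively regular, and $(\mathit{Cnt}_{t,q},b)$-provability is in EXPSPACE.*

*Proof.* The empty word belongs to the set iff it is initial, so let $\ell\ge1$. Write $M=M_{t,q}$. A clause or counting constraint states that a sum $\sum_p\mu_p(w[p])$ is at least $1$, at least $t$, or divisible by $q$. Here $\mu_p(a)$ counts its tests at position $p$ that the letter $a$ satisfies, with constant tests assigned to position $1$. Every family of maps $\mu_p\colon\Sigma\to\mathbb N$ arises in this way, and only the images in $M$ matter.

A formula is thus given by a map $\Sigma\to M^b$ for each position, and a set $F\subseteq M^b$ that is a Boolean combination of $b$ such conditions, one per component. Let a letter of $\Gamma$ consist of such a map and such a set. The interpreter stores the running sum in $M^b$, and whether it belongs to the set in the last letter read. It has $2|M|^b$ states and represents exactly the sets defined by formulas.

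By Theorem 2.2 we obtain, in exponential time, a transducer for the pairs $\langle u,w\rangle$ separated by an inductive formula. The required set is the image of $L(\mathcal I)$ under the complement of this relation, so it is effectively regular. To find an unsafe configuration in it, guess $u$ and $w$ letter by letter and determinize the transducer on the fly. This takes nondeterministic exponential space, and Savitch's theorem applies. ∎

Now let $\mathcal C$ be tame, with bound $k\ge1$. Put $K=1+2+\dots+(k+1)$ and $P=k!$. A *profile* of length $n$ is a map $g\colon[0,n]\to\{0,1\}$ such that the $n$-ary function $x\mapsto g(|x|)$ belongs to $\mathcal C^*$.

**Lemma 4.2.** *Let $g$ be a profile of length $n$. If $i,j\in[K,n-K]$ and $i\equiv j\pmod P$, then $g(i)=g(j)$.*

*Proof.* Identify $K$ of the variables in groups of sizes $1,\dots,k+1$. Two of the resulting $k+1$ variables are twins; say their groups have sizes $a<a'$. Setting one of these two to $1$ and the other $k$ new variables to $0$ gives $g(s+a)=g(s+a')$ for all $s\in[0,n-K]$. So $g$ has period $a'-a$ on an interval containing $[K,n-K]$, and $a'-a$ divides $P$. ∎

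**Proposition 4.3.** *$\mathcal C$ is equivalent to some $\mathit{Cnt}_{t,q}$.*

*Proof.* A profile $g$ of length $n\ge2K+P$ agrees on $[K,n-K]$ with a unique $P$-periodic map $\hat g\colon\mathbb Z\to\{0,1\}$. Its *type* is the pair $(t',q')$, where $q'$ is the least period of $\hat g$ and $t'$ is the least positive integer such that $g=\hat g$ on $[t',n-t']$. Since $t'\le K$ and $q'\mid P$, there are finitely many types.

Call a type *recurrent* if arbitrarily long profiles have it. Choose $n_0\ge 2K+P$ such that all profiles of length at least $n_0$ have recurrent types. Let $t$ be the maximum of the first components of the recurrent types, and $q$ the least common multiple of their second components. If there are no such types, put $t=q=1$.

*$\mathit{Cnt}_{t,q}$ simulates $\mathcal C$.* A function $f\in\mathcal C$ depends only on the number of ones in each of its twin classes. Consider a twin class of size $n\ge n_0$. Every way of fixing the other variables yields a profile of recurrent type. So changing the number of ones in this class from $i$ to $j$ preserves $f$ whenever $i,j\in[t,n-t]$ and $i\equiv j\pmod q$.

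The class therefore matters only through $\min(i,t)$, $\min(n-i,t)$ and $i\bmod q$. These values are determined by $2t+q$ projections of counting functions. The smaller twin classes contain at most $kn_0$ variables in total. Hence $f$ is a Boolean combination of boundedly many variables and projections of counting functions.

*$\mathcal C$ simulates $\mathit{Cnt}_{t,q}$.* Fix a recurrent type $(t',q')$ and an arity $m$. Choose a profile $g$ of this type and of length $n\ge m+2K+P$. The $m$-ary functions
$$g_j(x)=g(j+|x|),\qquad 0\le j<K+P,$$
belong to $\mathcal C^*$. For $j\ge K$ we have $g_j(x)=\hat g(j+|x|)$. These $P$ values determine $\hat g(j+|x|)$ for every $j\in\mathbb Z$. Since $q'$ is the least period of $\hat g$, they also determine $|x|\bmod q'$.

If $t'=1$, then "$|x|\ge t'$" is a disjunction. Otherwise $g$ differs from $\hat g$ at $t'-1$ or at $n-t'+1$. Negating all variables reverses a profile and preserves its type, so we may assume the former. Then
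$$|x|<t'\iff g_j(x)\ne\hat g(j+|x|)\text{ for some }j\in[0,t'-1].$$
So the $g_j$ also determine whether $|x|\ge t'$. Doing this for all recurrent types, we determine $|x|\bmod q$ and whether $|x|\ge t$, using a number of functions independent of $m$. ∎

**Proposition 4.4.** *$\mathit{Cnt}_{t,q}$ simulates $\mathit{Cnt}_{t',q'}$ iff $t'\le t$ and $q'\mid q$.*

*Proof.* For the "if" direction, add $t-t'$ constant ones, or repeat each variable $q/q'$ times.

Conversely, let $S\subseteq\{0,1\}^*$ be either the set of words with at least $t'$ ones, or the set of words whose number of ones is divisible by $q'$. Consider the RTS with initial set $S$ in which two words of equal length are related iff both or neither belong to $S$. For this system $\mathit{IndInv}_{\mathit{Cnt}_{t',q'},1}=S$. The only inductive subset of $\{0,1\}^\ell$ that can contain an initial word and omit some word is $S\cap\{0,1\}^\ell$. So simulation implies that, for some fixed $b$, all these sets are defined by $(\mathit{Cnt}_{t,q},b)$-formulas.

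Encode the formulas as in Lemma 4.1. For any $n$ and sufficiently large $\ell$, some $n$ positions carry the same map $\mu\colon\{0,1\}\to M_{t,q}^b$. Put $i$ ones in these positions and zeros everywhere else. The resulting sum is a constant plus $i\mu(1)+(n-i)\mu(0)$. For $i\in[t,n-t]$ it depends only on $i\bmod q$.

As $n$ is arbitrary, membership in $S$ of a word with $i\ge t$ ones depends only on $i\bmod q$. For the first choice of $S$, comparing $t$ with $t+t'q$ gives $t\ge t'$. For the second, comparing $tq'$ with $tq'+q$ gives $q'\mid q$. ∎

*Proof of Theorem 3.6(1).* Propositions 4.3 and 4.4 give the pair $(t,q)$ and its uniqueness. Given $b$, choose $b'$ such that $\mathit{IndInv}_{\mathit{Cnt}_{t,q},b'}\subseteq\mathit{IndInv}_{\mathcal C,b}$ for all systems, and apply Lemma 4.1. ∎

## 5. Every wild class can compare pointers

Throughout this section $\mathcal C$ is wild.

A *comparison on $[n]$* is a map $\sigma\colon\mathbb Z\to\{0,1\}$ such that, for some *threshold* $j\in[n]$, the value $\sigma(i)$ depends only on the sign of $i-j$. Think of $i$ as a pointer into a row of cells, each of which knows on which side the pointer lies. A comparison is then a test of one cell. If $\iota\colon[n']\to[n]$ is strictly increasing or strictly decreasing, then $\sigma\circ\iota$ agrees on $[n']$ with a comparison on $[n']$.

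**Theorem 5.1.** *At least one of the following statements holds.*

**(A)** *For every $n$, the relation $i=i'$ on $[n]^2$ is a Boolean combination of two expressions $f(\dots)$ with $f\in\mathcal C^*$, in which each argument is a comparison on $[n]$ applied to $i$ or to $i'$.*

**(B)** *For all $n,m\ge1$ there are $f\in\mathcal C^*$, points $z_1,\dots,z_n$, distinct variables $y_{k,c}$ for $k\in[n]$ and $c\in[0,m]$, and a bit $\gamma$, with the following properties. Let $\sigma_k(i)$ be $0$, $1$ or $\gamma$ according as $i<k$, $i=k$ or $i>k$.*

- **(B1)** *$z_j(y_{k,c})=\sigma_k(j)$ for all $j,k,c$.*
- **(B2)** *For every $k$, the function $f$ is sensitive to $y_{k,0}$ at $z_k$.*
- **(B3)** *For every $k$ and every point $z$ with $z(y_{k,1})=1$, if $f$ is sensitive to $y_{k,0}$ at $z$, then $z(y_{k,c})=1$ for all $c\in[m]$.*

In case (B), the variable $y_{k,c}$ will compare the $c$-th pointer with $k$. Sensitivity to $y_{k,0}$ then certifies that no pointer is smaller than $k$. Property (B3) holds at *all* points, which is what inductiveness will require.

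The proof works with sequences of functions among which a pointer can choose. A sequence $G=(g_1,\dots,g_n)$ of functions on the same variables is *selectable* if there are $f\in\mathcal C^*$ and comparisons $\rho_1,\dots,\rho_r$ on $[n]$ such that
$$g_i(x)=f(x,\rho_1(i),\dots,\rho_r(i))\qquad\text{for all }i\in[n].$$
Selectability is preserved by taking subsequences, by reversal, and by fixing some variables to the same constants in all members.

For a set $Z$ of points, let $\kappa_G(Z)$ be the number of distinct restrictions of members of $G$ to $Z$. Clearly
$$\kappa_G(Z\cup Z')\le\kappa_G(Z)\,\kappa_G(Z').\tag{1}$$

We proceed in four steps.

- We find long selectable sequences of distinct functions (Lemma 5.2).
- We show that (A) holds if a ball of bounded radius can distinguish arbitrarily many of them (Lemma 5.3).
- Otherwise, we find a point at which two of them differ, and a large set of variables on which every change destroys the difference (Lemma 5.4).
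- We repeat the last step and apply the finite unions theorem to obtain (B).

### 5.1. Selecting among many functions

**Lemma 5.2.** *For every $N\ge2$ there is a selectable sequence of $N$ distinct functions.*

*Proof.* Take $f\in\mathcal C^*$ with sufficiently many pairwise non-twin variables $v_1,v_2,\dots$. For $i<j$, choose a point $a_{ij}$ at which exchanging the values of $v_i$ and $v_j$ changes $f$.

Each set $W$ of $N$ of these variables induces an equivalence relation on $\{0,1\}^N$. Two words are equivalent if assigning them to $W$, in order of increasing index, leaves the same function of all remaining variables. Colour $W$ by this relation. Also colour each triple $h<i<j$ by $(a_{ij}(v_h),a_{hi}(v_j))$.

Two applications of Ramsey's theorem give $3N+2$ variables on which both colourings are constant, with values $\equiv$ and $(\alpha,\gamma)$. Renumber them $v_1,\dots,v_{3N+2}$. For words $x,x'$ of length $3N+2$, write $x\approx x'$ if assigning them to these variables leaves the same function. The point $a_{N+1,N+2}$ shows that
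$$\alpha^N\,10\,\gamma^{2N}\not\approx\alpha^N\,01\,\gamma^{2N}.\tag{2}$$
On the other hand, replacing any scattered subword of length $N$ by an $\equiv$-equivalent word preserves the $\approx$-class. We now find pairwise inequivalent words $e_1,\dots,e_N$ of length $N$.

*Case $\alpha\ne\gamma$.* Let $e_i=\alpha^i\gamma^{N-i}$, and suppose $e_i\equiv e_{i+d}$ with $d\ge1$. In either word of (2), the first $i$ letters and the first $N-i$ occurrences of $\gamma$ spell $e_i$. Replacing this subword by $e_{i+d}$ turns the first $d$ occurrences of $\gamma$ into $\alpha$. Both words become $\alpha^{N+d+1}\gamma^{2N+1-d}$, contradicting (2).

*Case $\alpha=\gamma$.* Let $\delta=1-\alpha$ and $e_i=\alpha^{i-1}\delta\alpha^{N-i}$. Suppose $e_i\equiv e_j$ with $i<j$. Each word of (2) has a single $\delta$, at a position $p\in\{N+1,N+2\}$. There is a set of $N$ positions whose $i$-th element is $p$ and whose $j$-th element is $2N+2$. So both words are $\approx$-equivalent to the word with a single $\delta$ at position $2N+2$. This again contradicts (2).

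In both cases the $h$-th letter of $e_i$, as a function of $i$, is a comparison with threshold $h$. Assigning $e_1,\dots,e_N$ to the variables $v_1,\dots,v_N$ yields the required sequence. ∎

### 5.2. Differences within a small ball

The halving argument in the next proof is the familiar way of finding an identity, complemented identity or triangular submatrix; compare [DOOV96].

**Lemma 5.3.** *Suppose (A) fails. Then for every $D$ there is $\lambda(D)$ such that $\kappa_G(B)\le\lambda(D)$ for all selectable $G$ and all balls $B$ of radius $D$.*

*Proof.* Suppose there is no such bound for $D$, and fix $n\ge2$. For sufficiently large $s$, take a selectable sequence $G$ of $2^s$ functions that are pairwise distinct on a ball $B$ of radius $D$.

For $k=1,\dots,s$, choose a point $x_k\in B$ at which the remaining functions do not all agree. Keep those that take a most frequent value there, and let $g_k$ be one of the discarded functions. At least half of the functions survive each step. The points $x_k$ are distinct, and
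$$g_j(x_k)\ne g_k(x_k)\qquad\text{for }j>k.\tag{3}$$

Apply the sunflower lemma to the sets of variables on which the $x_k$ differ from the centre of $B$. On the retained indices, each variable belongs to none, exactly one, or all of these sets. So every coordinate of $x_k$ is a comparison applied to $k$.

By Ramsey's theorem we can further retain $n$ indices, renumbered $1,\dots,n$, with two properties. First, $g_1,\dots,g_n$ occur in $G$ in this order or in reverse order. Second, $F(j,k)=g_j(x_k)$ depends only on the sign of $j-k$.

By the first property, $F$ is a member of $\mathcal C^*$ applied to comparisons of $j$ and of $k$. Let $\beta$ be its value on the diagonal. By (3),
$$j=k\iff F(j,k)=\beta\ \wedge\ F(k,j)=\beta .$$
Since $n$ was arbitrary, (A) holds. ∎

### 5.3. Critical sets of variables

A set $Y$ of variables is *critical for $(g,h)$ at $x$* if $g(x)\ne h(x)$, but $g$ and $h$ agree at every point obtained from $x$ by flipping a nonempty subset of $Y$. Subsets of critical sets are critical. A point is *opposite to $x$ on $Y$* if it differs from $x$ in every variable of $Y$.

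**Lemma 5.4.** *Suppose (A) fails. For all $N\ge2$ and $L\ge1$ there is $N'$ with the following property. For every selectable $G$ with at least $N'$ distinct members, there are members $g,h$, a point $x$ and a set $Y$ of $L$ variables such that*

1. *$Y$ is critical for $(g,h)$ at $x$, and*
2. *the subcube $Z$ of points opposite to $x$ on $Y$ satisfies $\kappa_G(Z)\ge N$.*

*Proof.* Put $D=L\,N^4\,2^{N^4}$ and $N'=N^2+\lambda(D+L)$. Let $G_0$ consist of $N^2$ distinct members of $G$. Let $Q$ be an inclusion-minimal subcube on which they are pairwise distinct.

*Case 1: $Q$ has at least $D$ free variables.* For each pair in $G_0$ choose a point of $Q$ that distinguishes it. The set $S$ of chosen points has at most $N^4$ elements, and $\kappa_{G_0}(S)=N^2$.

Let $v$ be a free variable. By (1), there is a bit $a_v$ such that $S_v=\{x\in S: x(v)=a_v\}$ satisfies $\kappa_{G_0}(S_v)\ge N$. By minimality of $Q$, some pair $p_v$ in $G_0$ agrees on all of $\{x\in Q:x(v)=a_v\}$.

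There are at most $2^{N^4}N^4$ possibilities for $(S_v,p_v)$. So a set $Y$ of $L$ free variables shares one value $(S',\{g,h\})$. Take $x\in Q$ with $g(x)\ne h(x)$. Then $x(v)\ne a_v$ for all $v\in Y$. Flipping a nonempty subset of $Y$ gives a point of $Q$ in which some $v\in Y$ has value $a_v$, and there $g$ and $h$ agree. So $Y$ is critical. All points of $S'$ are opposite to $x$ on $Y$, which proves the second property.

*Case 2: $Q$ has fewer than $D$ free variables.* Fix $o\in Q$. Since $N'>\lambda(D+L)$, two distinct members $g,h$ of $G$ agree on the ball of radius $D+L$ around $o$. Let $x$ be a point nearest to $o$ at which they differ.

The point $x$ differs from $o$ in more than $D+L$ variables. Choose a set $Y$ of $L$ of these variables that are not free in $Q$. Flipping a nonempty subset of $Y$ brings $x$ closer to $o$, so $Y$ is critical. All points of $Q$ are opposite to $x$ on $Y$, and $\kappa_G(Q)\ge N^2$. ∎

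### 5.4. Proof of Theorem 5.1

Assume (A) fails, and fix $n,m$. Define $L_1,\dots,L_n$ successively by
$$s_k=4^n+n(m+1)+L_1+\dots+L_{k-1},\qquad L_k=\mathrm{FU}\bigl(m,2^{2^{s_k}}\bigr).$$
Choose $n'$ such that every $2$-colouring of the pairs of an $n'$-set is constant on the pairs of some $n$-subset. Put $L=2^{n'}\max_kL_k$.

*Step 1: many critical sets.* Start with a selectable sequence of sufficiently many distinct functions, given by Lemma 5.2. For $k=n',n'-1,\dots,1$, apply Lemma 5.4 to obtain $g_k,h_k,x_k$ and a set $Y_k$ of $L$ variables. Then fix the variables of $Y_k$ opposite to $x_k$. By the second part of that lemma, enough distinct functions remain for the later steps if the initial sequence is long enough.

Extend each $x_k$ by the values fixed before it was chosen, and regard $g_k,h_k$ as members of the original sequence. The sets $Y_k$ are disjoint, and $Y_k$ is critical for $(g_k,h_k)$ at $x_k$. After negating some variables, we may assume that $x_k$ is $1$ on $Y_k$, and hence that $x_j$ is $0$ on $Y_k$ for $j<k$.

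*Step 2: making the values uniform.* Shrink each $Y_k$ by a factor of at most $2^{n'}$ so that every $x_j$ is constant on it. Colour each pair $k<j$ by the value of $x_j$ on $Y_k$. Retain $n$ indices on which this colouring has a constant value $\gamma$, and renumber them $1,\dots,n$. Finally, shrink $Y_k$ to size $L_k$. Now $x_j$ has value $\sigma_k(j)$ on all of $Y_k$.

Let $f\in\mathcal C^*$ witness selectability. Append to $x_k$ the values of the comparisons that select $g_k$, and those that select $h_k$. This gives two points $x_k'$ and $x_k''$ of $f$. Criticality says that
$$f(x_k')\ne f(x_k''),\qquad f(x_k'[X:=0])=f(x_k''[X:=0])\quad\text{for }\emptyset\ne X\subseteq Y_k.\tag{4}$$

Outside $Y_1\cup\dots\cup Y_n$, identify any variables of $f$ that have equal values in each of these $2n$ points. At most $4^n$ variables remain outside this union. We keep the same names for the resulting projection and points. Property (4) still holds.

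*Step 3: controlling all points.* Process $k=n,n-1,\dots,1$, replacing $Y_k$ by $m+1$ variables as follows. When $k$ is processed, the current function has at most $s_k$ variables outside $Y_k$. Colour each nonempty $X\subseteq Y_k$ by the function of those variables obtained by setting $X$ to $0$ and $Y_k\setminus X$ to $1$. There are at most $2^{2^{s_k}}$ colours.

The finite unions theorem gives $m$ disjoint nonempty sets $X_0,X_2,X_3,\dots,X_m\subseteq Y_k$, all of whose nonempty unions have the same colour. Let $X_1$ be the rest of $Y_k$. Identify the variables of $X_c$ to a single variable $y_{k,c}$; if $X_1$ is empty, $y_{k,1}$ is an unused variable. Our $2n$ points are constant on $Y_k$. So they induce points of the new function, in which $x_j'$ and $x_j''$ give every $y_{k,c}$ the value $\sigma_k(j)$.

Let $z$ be any point with $z(y_{k,1})=1$ and $z(y_{k,c})=0$ for some $c\ge2$. For either value of $y_{k,0}$, the variables of $Y_k$ that receive $0$ form a nonempty union of sets among $X_0,X_2,\dots,X_m$. The two unions have the same colour, so the function is not sensitive to $y_{k,0}$ at $z$. This is (B3) for $k$. Later identifications only restrict the assignments to other variables, so they preserve it.

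Let $f$ now denote the final function. By (4) with $X=X_0$, flipping $y_{k,0}$ changes the value of $f$ at exactly one of $x_k',x_k''$. Call that point $z_k$. Then (B1) and (B2) hold as well. ∎

## 6. Provability with five constraints is undecidable for every wild class

This section proves the following result, from which Theorem 3.6(2) follows quickly.

**Theorem 6.1.** *There is a polynomial-time transformation of instances $(\mathcal R,\mathcal U)\mapsto(\mathcal R',\mathcal U')$ such that*

1. *$(\mathcal R',\mathcal U')$ is safe iff $(\mathcal R,\mathcal U)$ is safe, and*
2. *$\mathit{IndInv}_{\mathcal C,5}(\mathcal R')=\mathit{Reach}(\mathcal R')$ for every wild class $\mathcal C$.*

A configuration of $\mathcal R'$ contains an alleged run of $\mathcal R$, with one step in each row of a table. The system checks the table column by column, using one pointer per row. This is a variant of the classical check of computation histories by multi-head automata (compare [Ros66]).

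The table also contains a binary counter. Once $n$ columns have been checked, every $n$-bit pattern is known to occur in some row. This allows a formula to read off the points $z_1,\dots,z_n$ of case (B), although the system does not depend on them.

**Tables.** Let $\mathcal R=(\Sigma,\mathcal I,\mathcal T)$. By prefixing all configurations with a letter that never changes, we may assume that initial configurations are nonempty.

A *cell* consists of a *source* and a *target* in $\Sigma$, and a *digit* and a *carry* in $\{0,1\}$. A *row* is a nonempty sequence of cells such that

- its source word $u$ and target word $u'$ satisfy $u=u'$ or $u\leadsto u'$, and
- the carry of a cell is $1$ iff all earlier digits of the row are $1$.

A *table* is a nonempty sequence of rows, not necessarily of equal length. Its first row must have an initial source word and only digits $0$. Its last row must have an unsafe target word and only digits $1$. A cell $a$ *fits above* a cell $a'$ if
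$$\mathrm{source}(a')=\mathrm{target}(a)\quad\text{and}\quad\mathrm{digit}(a')=\mathrm{digit}(a)\oplus\mathrm{carry}(a).$$

**Description of the RTS.** Consider a table with $m$ rows and pointers $i_1,\dots,i_m$, where $i_c$ is the index of a cell in row $c$. We encode it by concatenating the rows, with one letter per cell. The letter for cell $j$ of row $c$ has two parts:

- a *static part*, consisting of the cell and a flag indicating whether $j=1$;
- a *dynamic part*, consisting of the sign of $i_c-j$ and a copy of the digit of cell $i_c$ of row $c$.

Such an encoding is *legal* if the pointed cell of each row but the last fits above the pointed cell of the next row. All other words are illegal.

The initial configurations of $\mathcal R'$ are the legal words with all pointers equal to $1$. The unsafe ones are the legal words in which every pointer is at the end of its row. A transition leads from a legal word to a legal word with the same table, and increases every pointer by one.

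An NFA of polynomial size recognizes the legal words. It runs $\mathcal T$, extended by the identity, on each row, and runs $\mathcal I$ and $\mathcal U$ on the first and last rows. It checks the digits, carries, signs and digit copies with constant memory, and remembers the most recent pointed cell. The transducer checks that both words are legal, that their static parts agree, and that the sign $0$ moves one position to the right in each row. So $(\mathcal R',\mathcal U')$ is computable in polynomial time.

For a table $\tau$, let $d_j(\tau)$ be the legal word with table $\tau$ and all pointers equal to $j$, if it exists. The *depth* of $\tau$ is the largest $n\ge0$ such that $d_1(\tau),\dots,d_n(\tau)$ all exist. These $n$ words are exactly the reachable configurations with table $\tau$.

**Lemma 6.2.** *If $\tau$ has depth $n\ge1$, every word of $\{0,1\}^n$ occurs as the first $n$ digits of some row. Moreover, Theorem 6.1(1) holds.*

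*Proof.* Read the first $n$ digits of each row as a number, least significant digit first. Since the cells fit in the first $n$ columns, this number increases by one modulo $2^n$ from each row to the next. It starts at $0$ and ends at $2^n-1$, so it takes every value.

If an unsafe word of $\mathcal R'$ is reachable, all rows of its table have the same length and the cells fit in all columns. The rows then spell a run of $\mathcal R$, possibly with idle steps, from an initial to an unsafe configuration.

Conversely, take such a run on words of length $n$. Pad it with idle steps until the number of steps is a positive multiple of $2^n$. Write step $c$ into row $c$, with digits encoding $(c-1)\bmod2^n$. The resulting table has depth $n$, and $d_n$ is unsafe. ∎

**Characterizing $\mathit{IndInv}_{\mathcal C,5}$.** The next lemma implies Theorem 6.1(2).

**Lemma 6.3.** *Let $\mathcal C$ be wild and let $w$ be an unreachable configuration of $\mathcal R'$. There is an inductive $(\mathcal C,5)$-formula that is violated by $w$ and satisfied by all initial configurations of the same length.*

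*Proof.* If $w$ is illegal, take the clause stating that some letter differs from the corresponding letter of $w$. It works because initial configurations and targets of transitions are legal.

So let $w$ be legal, with a table $\tau$ of $m$ rows and depth $n$. Let $\mathit{Other}$ be the clause stating that the static part of some letter differs from that in $w$. Transitions preserve static parts and involve only legal words. Hence $\mathit{Other}\vee\Phi$ is as required whenever $\Phi$ is a $(\mathcal C,4)$-formula such that

- (i) $d_1(\tau)$ satisfies $\Phi$, if it exists;
- (ii) transitions between legal words with table $\tau$ preserve $\Phi$;
- (iii) $w$ violates $\Phi$.

From now on we consider only legal words with table $\tau$. On these words, a comparison of $i_c$ with a threshold $j$ not exceeding the length of row $c$ is a test of cell $j$ of that row. The pointed digit of a row is also given by a test.

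If $n=0$, take $\Phi=\mathit{false}$. Otherwise apply Theorem 5.1.

*Case (A).* Let $c,c'$ be distinct rows, both of length at least $r\ge1$. The statement $i_c=i_{c'}\le r$ is a $(\mathcal C,4)$-formula. It uses the tests $i_c\le r$ and $i_{c'}\le r$, and the two expressions for equality on $[r]^2$. It satisfies (i). It also satisfies (ii), provided that no legal word has $i_c=i_{c'}=r+1$.

If two pointers of $w$ differ, take their rows as $c,c'$, and let $r$ be the smaller of the two row lengths. Otherwise $w=d_j(\tau)$ for some $j>n$. Then all rows have at least $n+1$ cells. Since $d_{n+1}(\tau)$ does not exist, two adjacent rows fail to fit in column $n+1$. Take these rows and $r=n$. In both situations (ii) and (iii) hold.

*Case (B).* Take $f$, the points $z_k$ and the variables $y_{k,c}$ for the present $n$ and $m$. Let $\pi\colon\mathbb Z\to\mathbb Z$ be either the identity or the reflection $i\mapsto n+1-i$. We build a formula $\Phi_\pi$ with two constraints.

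Let $v$ be a variable of $f$ other than the $y_{k,c}$. By Lemma 6.2 there is a row $c(v)$ whose first $n$ digits are
$$z_{\pi(1)}(v),\dots,z_{\pi(n)}(v).$$
A legal word with pointers $i_1,\dots,i_m$ determines a point $z$ by
$$\begin{aligned}
z(v)&=\text{the pointed digit of row }c(v),\\
z(y_{k,c})&=\sigma_k(\pi(i_c))\qquad(c\in[m]),\\
z(y_{k,0})&=\sigma_k(\pi(i_1)).
\end{aligned}$$
Let $z'$ be defined in the same way, except that $z'(y_{k,0})=0$ when $\pi(i_1)=k$. Every coordinate of $z$ and of $z'$ is a pointed digit, or a comparison of one pointer with a threshold $\pi(k)\in[n]$. So every coordinate is a test, and
$$\Phi_\pi=f(z)\oplus f(z')$$
is a $(\mathcal C,2)$-formula.

On $d_j(\tau)$ with $j\in[n]$, property (B1) and the choice of the rows give $z=z_{\pi(j)}$. The point $z'$ is obtained from it by flipping $y_{\pi(j),0}$. So $\Phi_\pi$ holds by (B2).

Conversely, suppose a legal word satisfies $\Phi_\pi$. Then $z\ne z'$, so $k=\pi(i_1)$ lies in $[n]$ and the two points differ exactly in $y_{k,0}$. Hence $f$ is sensitive to $y_{k,0}$ at $z$. Also $z(y_{k,1})=\sigma_k(k)=1$. By (B3) we have $\sigma_k(\pi(i_c))=1$, and therefore $\pi(i_c)\ge\pi(i_1)$, for every row $c$.

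Let $\Phi$ be the conjunction of the two formulas $\Phi_\pi$. One forces $i_c\ge i_1$ for all $c$, the other forces $i_c\le i_1$, and both force $i_1\in[n]$. So the legal words with table $\tau$ that satisfy $\Phi$ are exactly the reachable ones. This gives (i), (ii) and (iii). ∎

*Proof of Theorem 3.6(2).* Let $\mathcal E$ be a recursively enumerable set of safe instances. Suppose it contained $(\mathcal R',\mathcal U')$ for every safe $(\mathcal R,\mathcal U)$. By Theorem 6.1(1), an instance would then be safe iff its transform belongs to $\mathcal E$. Safety would be recursively enumerable, which it is not.

So $\mathcal E$ misses the transform of some safe instance. By Theorem 6.1, this transform is $(\mathcal C,5)$-provable for every wild $\mathcal C$. This proves the first claim. Undecidability follows because the $(\mathcal C,b)$-provable instances are safe and, for $b\ge5$, include the $(\mathcal C,5)$-provable ones.

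For the last claim, let $\mathcal E$ consist of the instances that have a regular inductive invariant disjoint from the unsafe set. This set is recursively enumerable, since one can decide whether a given NFA describes such an invariant. ∎

## 7. Which ingredients are necessary?

Case (B) accounts for most of the work above. It cannot be dropped from Theorem 5.1.

**Example 7.1.** For $k\ge3$, let $H_k$ be the indicator function of the Hadamard code. Its variables are indexed by $\mathbb F_2^k$, and it accepts the truth tables of linear forms. Distinct codewords differ in exactly half of the coordinates. Any two variables have different values in some codeword, and exchanging them produces a word at distance $2$, which is not a codeword. So $H_k$ has no twins, and the class of all $H_k$ is wild.

Suppose (A) held for $n=25$. Write each of its two expressions as some $H_k$ applied to comparisons, and fix a threshold for each argument. Divide $[25]$ into five intervals of length five. For each expression, at most two intervals contain the thresholds of at least half of the arguments. So some interval $J$ contains fewer than half for both expressions.

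As $(i,i')$ ranges over $J^2$, fewer than half of the arguments vary, so each expression meets at most one codeword. On $J^2$ it is therefore a conjunction of a condition on $i$ and a condition on $i'$. Two of the five values of $i$ agree on both conditions on $i$. No Boolean combination of the expressions distinguishes these two values, so none defines equality.

Definition 3.1 lets a constraint read positions in any order, and repeatedly. Theorem 3.6(2) becomes false if either freedom is removed.

**Order.** The functions $x_1\le\dots\le x_n$ form a wild class. Suppose their tests must be listed by nondecreasing position. The tests at one position then assign to each letter a transformation of the three states of the automaton for $0^*1^*$. An interpreter can compose these transformations, so Theorem 2.2 gives a sound terminating algorithm that accepts all provable instances.

**Repetition.** Suppose each constraint may test each position at most once, with constant tests unrestricted. Let $f_k$ have $k$ groups of $D_k$ variables and state that each group is constant. Put $D_0=1$. For the finitely many instances of size at most $k$, consider the shortest unsafe word, if any, in $\mathit{IndInv}_{\mathit{Cnt}_{1,1},\,k^2D_{k-1}}$. Choose $D_k>D_{k-1}$ larger than all their lengths. The construction of Lemma 4.1 is effective in $b$, so $D_k$ is computable. The class $\mathcal C=\{f_1,f_2,\dots\}$ is wild.

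At a length below $D_k$, every group of $f_j$ with $j\ge k$ receives a constant. Such a constraint is thus a negated clause. The functions $f_j$ with $j<k$ have at most $kD_{k-1}$ variables. So at these lengths every restricted $(\mathcal C,k)$-formula is a $(\mathit{Cnt}_{1,1},k^2D_{k-1})$-formula.

By the choice of $D_k$, an instance of size at most $k$ that is provable with restricted $(\mathcal C,k)$-formulas is therefore $(\mathit{Cnt}_{1,1},k^2D_{k-1})$-provable. Testing the latter property, with $k$ at least $b$ and the size of the instance, is again a sound terminating algorithm that accepts all provable instances.

## 8. Conclusion

We have determined how far the method of [ERW25] can be extended by Boolean constraints that may be freely applied to positions and freely combined. Counting up to a fixed threshold and modulo a fixed number preserves termination and completeness. Every class that is not equivalent to such counting makes completeness impossible, already with five constraints per invariant. A stronger method with the same guarantees must therefore restrict the systems, or the way in which constraints are applied or combined.

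Two questions remain open. Our formulas use clauses only positively, but they use the constraints of $\mathcal C$ with both polarities. We do not know whether the dichotomy holds for negation-free formulas. Also, the system of Section 6 changes unboundedly many positions in one step. For systems whose steps are local, the boundary may lie elsewhere.
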